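# Error bounds beyond order one half for Pareto optimal multi-robot motion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots must reach its goal regions without collisions, and each arrival time is a separate objective. Zhao and Zhu gave a convergence theorem, without a rate, for a set-valued approximation of the Pareto optimal times. For convex Lipschitz velocity sets and closed constraints, we give an algorithm that converges in the same sense without their conditions on iteration counts and goal separation. On a fixed horizon, with $O(h^{-D})$ nodes in the $D$-dimensional joint state space, its error in the constraint margin is $O(h^{2/3})$. For control-affine robots with rational polytopic inputs and uniformly injective input matrices, moving lattices reduce this error to $O(h^{3/4})$. A feedback policy attains the computed margins up to the same error. For fully actuated robots that start with positive clearance and satisfy an inward pointing condition, these orders also hold for the arrival times. By contrast, the earlier scheme can have error at least $h^{1/2}$ for every admissible time step. Moreover, a graph that reproduces the trajectories of $N$ control-affine robots of dimension $d\ge2$ within $\delta$ needs at least $\delta^{-(2d-1)N+o(1)}$ nodes in the worst case. Our scheme reaches margin error $\delta$ on the same systems with $O(\delta^{-4dN/3})$ nodes.

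**Index terms:** multi-robot motion planning, Pareto optimality, error estimates, finite abstractions.

## I. Introduction

Robots that share a workspace delay one another, so they can rarely all achieve their individual minimum times. The natural solution is the Pareto front of their arrival times. A numerical planner computes this front in the joint state space, whose dimension $D$ grows with the team. A method of order $a$ uses about $\delta^{-D/a}$ nodes for accuracy $\delta$, so a better order saves a power of $1/\delta$ for every robot.

Zhao and Zhu [1] treated nonlinear dynamics with arbitrary obstacles by extending the viability schemes of [2]. Their main result [1, Theorem IV.1] states that a multigrid value iteration converges to the epigraphical profile of the front. It requires enough iterations in every window of consecutive grids, and a buffer around each goal. It gives neither an error bound nor a guarantee for the returned policy. Guigue [3] proved convergence of a related multiobjective scheme. Among sampling-based planners, Dayan et al. [4] give finite-sample guarantees for teams without differential constraints. Razzaq et al. [5] prove asymptotic near-optimality for robust Pareto solutions of kinodynamic problems.

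In the Hamilton–Jacobi literature, state constraints can be replaced by a maximum violation [6], and Pareto fronts can be read from level sets [7], [8]. The classical order for monotone schemes with Lipschitz data is $1/2$ [9]. For scalar problems with suitable regularity, time step $\epsilon$ and mesh $h$, bounds of the form $O(\epsilon+h/\sqrt\epsilon)$ give order $2/3$ [10]. First order is known for eikonal problems under semiconcavity, further regularity and particular state constraints [11]. Those hypotheses do not cover the problem of [1].

*Contribution statement:* We strengthen the main theorem of [1] by means of a different algorithm. Theorem IV.1 gives the same form of convergence, two-sided error bounds at every resolution, and a policy guarantee. The margin error has order $2/3$ for all dynamics of [1]. It has order $3/4$ for a control-affine class that includes unicycles, Dubins cars and double integrators with box input bounds. We know of no earlier bound of order $3/4$ with Lipschitz data and arbitrary closed constraints. Theorem IV.2 shows that graphs approximating the trajectories cannot match the resulting node count, wherever their nodes are placed.

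## II. Problem Formulation

Robot $i\in\mathcal V=\{1,\dots,N\}$ has state $x_i\in\mathbb R^{d_i}$ and obeys
$$\dot x_i\in F_i(x_i).\tag{1}$$
Let $D=\sum_i d_i$ and $\bar d=\max_i d_i$. The joint state space is $\mathbf X=\prod_iX_i$, the goal regions are $X_i^G$, and $\mathbf S\subseteq\mathbf X$ is the set of collision-free states. Fix 1-Lipschitz functions $g$ and $\varphi_i$, for example signed distances, with
$$\mathbf S=\{g\le0\},\qquad X_i^G=\{\varphi_i\le0\}.$$

For $\tau\in[0,\infty]^N$, a *$\tau$-motion* is a trajectory in which robot $i$ obeys (1) until time $\tau_i$ and is parked afterwards. For $J\subseteq\{i:\tau_i<\infty\}$, its *violation* is
$$\nu_J=\max\Big\{\sup_{s\ge0}g(x(s)),\ \max_{i\in J}\varphi_i(x_i(\tau_i))\Big\}.$$
A negative violation is a safety margin. Let $W_J(x,\tau)$ be the infimum of $\nu_J$ over $\tau$-motions from $x$.

Call $\tau$ *feasible* at $x$ if some $\tau$-motion from $x$ has $\nu_J\le0$ for $J=\{i:\tau_i<\infty\}$. Thus we read $\tau_i=\infty$ as robot $i$ obeying (1) safely forever. The vector $(\infty,\dots,\infty)$ is always declared feasible. Let $\varTheta^*(x)$ be the set of minimal feasible vectors in the componentwise order $\preceq$. With $\Psi(\tau)=(1-e^{-\tau_i})_i$, the epigraphical profile of $v^*=\Psi(\varTheta^*)$ is
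$$E_{v^*}(x)=\{e\in[0,1]^N:\ e\succeq\Psi(\tau)\text{ for some feasible }\tau\}.$$
For the error bounds we also use
$$P_r(x)=\{\tau\in[0,\infty)^N:\text{some $\tau$-motion from $x$ has }\nu_{\mathcal V}\le r\}+\mathbb R^N_{\ge0}.$$
The minimal points of $P_0(x)$ are the finite vectors of $\varTheta^*(x)$.

As in the analysis of [1], the problem is posed in terms of trajectories. In [1], every robot must stay away from the other goals, so parking at first arrival is harmless. Here parked robots may obstruct the others.

## III. Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball and $\mathbf 1$ for the all-ones vector. Floors and positive parts of vectors are taken componentwise.

**Assumption III.1.** Each $X_i$ is compact, and $\mathbf S$ and the $X_i^G$ are closed. Each $F_i$ has nonempty compact convex values in $M\mathcal B$ and is $l$-Lipschitz on $\mathbb R^{d_i}$ in the Hausdorff distance.

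This is the setting of [1]. If $F_i$ is given only on $X_i$, apply Whitney's Lipschitz extension [12, Ch. VI] to its support function. The extension takes convex combinations of values, so it preserves convexity and $M$, and it multiplies $l$ by a dimensional constant. Safe motions stay in $\mathbf X$ and are unaffected. Put $\bar l=lM+1$ and choose $R_0$ with $X_i\subseteq R_0\mathcal B$ for all $i$.

The next two assumptions are used only where stated.

**Assumption III.2.** For each $i$, $F_i(x)=a_i(x)+B_i(x)U_i$, where $U_i\subset\mathbb R^{m_i}$ is a polytope with integer vertices. The maps $a_i$ and $B_i$ are bounded and Lipschitz, and $\inf_{x,\|u\|=1}\|B_i(x)u\|>0$.

An affine change of input covers all boxes and all rational polytopes. Under this assumption we enlarge $l$ so that $f_i(\cdot,u)=a_i+B_iu$ is $l$-Lipschitz for each $u\in U_i$.

**Assumption III.3.** There are $\underline M,r_0>0$ and a bounded Lipschitz field $b:\mathbb R^D\to\mathbb R^D$ such that, for all $x$, $i$ and $0<r\le r_0$:

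1. $\underline M\mathcal B\subseteq F_i(x_i)$;
2. $g(x)\le r$ implies $g(x+rb(x))\le-r$;
3. $\varphi_i(x_i)\le r$ implies $\varphi_i(x_i+rb_i(x))\le-r$;
4. $b_i(x)$ depends only on $x_i$ when $\varphi_i(x_i)\le r_0$.

## IV. Algorithm Statement and Performance Guarantee

### A. Algorithm statement

Fix integers $T\ge1$ and $q\ge2$. The time step is $\epsilon=q^{-3}$, and $K=T/\epsilon$. We build a finite model of each robot and then solve one recursion for the team.

**Step 1: robot models.** Fix a robot and drop its index. Let $Z^0,\dots,Z^K$ be finite sets of nodes, where the superscript counts the steps left before parking. Each node has a position in $\mathbb R^d$, denoted by the same letter. A *law for $y$* is a probability vector $\lambda$ on nodes with $\sum_z\lambda(z)z=y$. Its variance is $\sum_z\lambda(z)\|z-y\|^2$.

**Definition IV.1.** A *$(\rho,\eta)$-model* has the following properties, for some $\rho_0,\dots,\rho_K$ with sum at most $\rho$.

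- **(M1)** For each $x\in X$ and each $k$, there is an entry law for $x$ on $Z^k$ of variance at most $\rho_0$.
- **(M2)** Each $z\in Z^k$ with $k\ge1$ has a finite nonempty list of actions $(v,\lambda)$. Here $v\in F(z)$, and $\lambda$ is a law for $z+\epsilon v$ on $Z^{k-1}$ of variance at most $\rho_k$.
- **(M3)** For every solution $y(\cdot)$ of (1) on $[0,k\epsilon]$, $k\le K$, there are points $y^0=y(0),y^1,\dots,y^k$ with $\|y^n-y(n\epsilon)\|\le\eta$ such that, for $n<k$, every $z\in Z^{k-n}$ has an action with
$$\|z+\epsilon v-y^{n+1}\|\le(1+l\epsilon)\|z-y^n\|+\bar l\epsilon^2.$$

All our laws are *multilinear*. Given a lattice $y_0+hH\mathbb Z^d$ and a point $y=y_0+hHt$, round the coordinates of $t$ independently to adjacent integers, preserving their means. The resulting law is supported within $\|H\|\sqrt d\,h$ of $y$. A coordinate with fractional part $p$ has variance $p(1-p)$, so the law has variance at most
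$$\|H\|^2h^2\sum_{j=1}^d\min\{1/4,\ \operatorname{dist}(t_j,\mathbb Z)\}.\tag{2}$$

*Fixed lattice.* Put $h=\epsilon^{3/2}$ and $\mu=M+\sqrt d$, and let
$$Z^k=\{z\in h\mathbb Z^d:\|z\|\le R_0+(K-k+1)\mu\epsilon\}.$$
The velocities at $z$ form an $\epsilon$-net in $F(z)$ with $O(\epsilon^{-d})$ points.

*Moving lattices, under Assumption III.2.* Put $h=q^{-4}$ and $\theta=q^{-2}$. For each *anchor* $\chi\in\theta\mathbb Z^d$, form a square matrix $H(\chi)$ by appending to $B(\chi)$ an orthonormal basis of the orthogonal complement of its range. Choose $\Lambda$ with $\|H(\chi)\|,\|H(\chi)^{-1}\|\le\Lambda$ for all $\chi$. Put $\mu=M+\Lambda\sqrt d$ and
$$\mathcal L(\chi,k)=-k\epsilon\,a(\chi)+hH(\chi)\mathbb Z^d.$$
Let $j_k\in\{0,\dots,q-1\}$ be the residue of $-k$ modulo $q$. The nodes of $Z^k$ are the pairs $(\chi,z)$, with position $z\in\mathcal L(\chi,k)$, such that
$$\|z\|\le R_0+(K-k+1)\mu\epsilon,\qquad \|z-\chi\|\le\sqrt d\,\theta+(j_k+1)\mu\epsilon.\tag{3}$$

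The entry law for $x$ uses $\mathcal L(\chi,k)$ with an anchor $\chi$ nearest to $x$. A node $(\chi,z)$ has one action for each vertex $u$ of $U$. Its velocity is $v=f(z,u)$, and its law is the multilinear law for $z+\epsilon v$ on $\mathcal L(\chi',k-1)$. If $q$ divides $k-1$, the new anchor $\chi'$ is one nearest to $z+\epsilon v$. Otherwise $\chi'=\chi$.

The dynamics frozen at an anchor move exactly between lattice points. Most true steps therefore land very close to a node, and (2) makes their variance much smaller than $h^2$.

**Step 2: the team recursion.** Let $\rho,\eta$ be common bounds for the $N$ models, and define
$$A=e^{(2l+1)T},\qquad\Gamma=N(\rho+\bar l^2T\epsilon^2),\qquad\Delta=\sqrt{A\Gamma}+\sqrt N(M\epsilon+\eta).\tag{4}$$
For $k\in\{0,\dots,K\}^N$, let $\mathbf Z^k=\prod_iZ_i^{k_i}$ and $k^-=(k-\mathbf 1)^+$. Write $(z_{-i},z')$ for $z$ with its $i$th node replaced by $z'$.

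**Algorithm 1 (tables).** For each $J\subseteq\mathcal V$:

1. On $\mathbf Z^0$, set $w^0(z)=\max\{g(z),\max_{i\in J}\varphi_i(z_i)\}$.
2. Visit each $k\ne0$ once, in order of increasing $\max_ik_i$. Set $w^k_{N+1}=w^{k^-}$. For $i=N,\dots,1$, set $w_i^k=w_{i+1}^k$ if $k_i=0$, and otherwise set
$$w_i^k(z)=\min_{(v,\lambda)\text{ at }z_i}\ \sum_{z'}\lambda(z')\,w^k_{i+1}(z_{-i},z').\tag{5}$$
Here $z_j\in Z_j^{k_j^-}$ for $j<i$ and $z_j\in Z_j^{k_j}$ for $j\ge i$. Then set $w^k=\max\{g,w_1^k\}$.
3. For a query $x\in\mathbf X$, return $\widehat W_J(x,k)$, the average of $w^k$ under the product of the entry laws.

The computed fronts are the minimal points of
$$\widehat P_r(x)=\{\epsilon k:\widehat W_{\mathcal V}(x,k)\le r\}+\mathbb R^N_{\ge0}.$$
To include infinite times, take every pair $(k,J)$ with $\widehat W_J(x,k)\le\Delta$ and $k_i=K$ for $i\notin J$. Set $\tau_i=\epsilon k_i$ on $J$ and $\tau_i=\infty$ elsewhere. Let $\widehat E(x)$ be the upward closure in $[0,1]^N$ of these points $\Psi(\tau)$ together with $\mathbf 1$.

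**Step 3: the policy.** The controller stores a node $z$ and updates it from the measured state. Put
$$c=\sqrt{A/(4\Gamma)},\qquad\beta=e^{(2l+1)\epsilon},\qquad c_n=c\beta^{-n}.$$

**Algorithm 2 (policy for $x,k,J$).** Choose $z$ in the support of the entry law to minimize $w^k(z)+c\|z-x\|^2$. At time $n\epsilon$, put $k'=(k-n\mathbf 1)^+$. For each $i$ with $k_i'>0$, in increasing order:

1. Take a minimizing action $(v,\lambda)$ in (5) for $w_i^{k'}(z)$.
2. Let $v'$ be the point of $F_i(x_i(n\epsilon))$ nearest to $v$, and put $\hat x=x_i(n\epsilon)+\epsilon v'$.
3. Replace $z_i$ by a node $z'$ in the support of $\lambda$ that minimizes $w^{k'}_{i+1}(z_{-i},z')+(1+\epsilon)c_{n+1}\|z'-\hat x\|^2$.
4. During the next time step, move robot $i$ with the velocity in $F_i(x_i)$ nearest to $v'$.

The last rule is continuous in $x_i$, so it has a solution. Any solution may be used.

### B. Performance guarantee

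**Theorem IV.1.** *Let Assumption III.1 hold. Use moving lattices if Assumption III.2 holds, and fixed lattices otherwise. Then $\Delta\le Ce^{(l+1)T}\epsilon$, where $C$ depends only on $N$, $\bar d$ and the constants of the dynamics. For every $x\in\mathbf X$, the following hold.*

*(i) For all $k$ and $J$,*
$$|\widehat W_J(x,k)-W_J(x,\epsilon k)|\le\Delta,$$
*and Algorithm 2 produces an $\epsilon k$-motion from $x$ with $\nu_J\le\widehat W_J(x,k)+\Delta$.*

*(ii) For all $r\in\mathbb R$,*
$$P_{r-\Delta}(x)\cap[0,T]^N\ \subseteq\ \widehat P_r(x)\ \subseteq\ P_{r+\Delta}(x).$$

*(iii) For fixed $T$, each $\mathbf Z^k$ has $O(h^{-D})$ nodes, and the following bounds hold uniformly in the obstacles and goals.*

| Model | Error $\Delta$ | Nodes in $\mathbf Z^k$ | Operations for all tables |
|---|---|---|---|
| Fixed lattice | $O(h^{2/3})$ | $O(\epsilon^{-3D/2})$ | $O(\epsilon^{-3D/2-N-\bar d})$ |
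| Moving lattices | $O(h^{3/4})$ | $O(\epsilon^{-4D/3})$ | $O(\epsilon^{-4D/3-N})$ |

*(iv) Run Algorithm 1 with $T_p\to\infty$ and $e^{(l+1)T_p}\epsilon_p\to0$, and let $\widehat E^p$ be the outputs. For any nonnegative $r_p\to0$, including $r_p=0$,*
$$E_{v^*}(x)=\operatorname*{Lim}_{p\to\infty}\ \bigcup_{\tilde x\in(x+r_p\mathcal B)\cap\mathbf X}\widehat E^p(\tilde x)$$
*in the sense of Kuratowski.*

In particular, Algorithm 2 meets every deadline vector in $\widehat P_{-\Delta}(x)$ with no collision at any time. No deadline vector in $[0,T]^N\setminus\widehat P_\Delta(x)$ can be met safely.

**Corollary IV.1.** *Suppose also that Assumption III.3 holds, $T$ is fixed and $g(x)<0$. There is $C$, independent of $x$ and $\epsilon$, such that for all sufficiently small $\epsilon$,*
$$\big(P_0(x)\cap[0,T-1]^N\big)+C\epsilon\mathbf 1\subseteq\widehat P_{-\Delta}(x),\qquad\widehat P_\Delta(x)+C\epsilon\mathbf 1\subseteq P_0(x).$$
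*Thus the orders in (iii) also hold for the arrival times.*

The scheme of [1] optimizes over walks in a graph, whereas (5) averages over successors. The next theorem limits what graphs can achieve.

**Definition IV.2.** A *graph abstraction* is a layered directed graph whose layers are indexed by times $0=s_0<\dots<s_n=1$ and whose nodes have positions in $\mathbb R^D$. Its *width* is the size of its largest layer. A walk $\omega$ runs through all layers, and $\omega(s)$ is its node at the last layer time not exceeding $s$. The abstraction has *accuracy $\delta$* if, uniformly on $[0,1]$:

- every solution of (1) from $\mathbf X$ is within $\delta$ of some walk;
- every walk is within $\delta$ of some solution.

A time-independent graph is included by repeating its nodes in each layer.

**Theorem IV.2.** *Fix $N\ge1$, $d\ge2$ and $\gamma>0$, and let $\mathbf X=[0,1]^{Nd}$. For every sufficiently small $\delta$, there is a team of $N$ robots of dimension $d$ for which every graph abstraction of accuracy $\delta$ has width at least*
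$$\delta^{-(2d-1)N+\gamma}.$$
*These teams satisfy the conditions on the dynamics in Assumptions III.1 and III.2, with constants independent of $\delta$.*

### C. Discussion

Part (iv) is the conclusion of [1, Theorem IV.1], obtained for a new algorithm. It does not need nested grids, the window condition [1, Assumption IV.1], the refinement condition (A8) or the goal buffer (A9). Parts (i)–(iii) have no counterpart in [1]. Without Assumption III.3, the rates concern constraint margins only.

Theorem IV.2 applies to graphs that represent all trajectories before the obstacles are specified. It does not limit planners that adapt their graph to the obstacles.

Several ingredients come from earlier work.

- The maximum violation comes from [6], and the single pass over budget variables from [7].
- Interpolation is read as a Markov transition as in [13]. The exponent $2/3$ already occurs in scalar estimates [10].
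- Algorithm 2 adapts the control with a guide of Krasovskii and Subbotin [14]. Lemma V.2 uses sum-up rounding [15].
- Grids fitted to particular dynamics appear in [16], [17]. Exact landing in the actuated coordinates appears in [18], and periodic remeshing in particle methods [19].
- The node labels in Section IX follow the interval labels used for deterministic approximate counting; see Wang [20], who credits Ajtai et al. Our graphs are nondeterministic and call for a different counting argument. Entropy-based lower bounds for abstractions are given in [21].

The main new ingredients are the variance bound for moving lattices and the multiscale argument behind Theorem IV.2.

## V. Analysis

The analysis has three steps. We verify the two models, compare the tables with true motions in both directions, and convert margins into times. Assumption III.1 is in force throughout, and the proofs are in Section VII.

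### A. Accuracy of the models

**Lemma V.1.** *The fixed lattice is a $(\rho,0)$-model with $\rho\le dT\epsilon^2/2$. For fixed $T$, it has $O(h^{-d})$ nodes per level.*

**Lemma V.2.** *Under Assumption III.2, the moving lattices form a $(\rho,\eta)$-model with $\rho\le CT\epsilon^2$ and $\eta\le CTe^{lT}\epsilon$, where $C$ is independent of $T$ and $\epsilon$. For fixed $T$, it has $O(h^{-d})$ nodes per level.*

### B. Comparison with true motions

**Lemma V.3.** *Let $\lambda$ be a law for $y$ of variance at most $\rho'$. Suppose that $\|y-\hat x\|\le(1+l\epsilon)e$ and $\|\hat x-x'\|\le\bar l\epsilon^2$. Put $\psi(z')=(1+\epsilon)(\|z'-\hat x\|^2+\bar l^2\epsilon^3)$. Then*
$$\|z'-x'\|^2\le\psi(z'),\qquad\sum_{z'}\lambda(z')\psi(z')\le\beta(e^2+\rho'+\bar l^2\epsilon^3).$$

**Lemma V.4.** *The motion produced by Algorithm 2 has $\nu_J\le\widehat W_J(x,k)+\Delta$.*

**Lemma V.5.** *If $\tau\in[0,T]^N$ and a $\tau$-motion from $x\in\mathbf X$ has violation $\nu_J$, then $\widehat W_J(x,\lfloor\tau/\epsilon\rfloor)\le\nu_J+\Delta$.*

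### C. From margins to arrival times

**Lemma V.6.** *Under Assumption III.3, there is $C$ with the following property. If $0<r\le r_0$, $g(x)\le-(1+\sup\|b\|)r$ and $t\in P_r(x)$, then $(1+Cr)t+Cr\mathbf 1\in P_{-r}(x)$.*

## VI. Example and Computational Complexity

The comparisons in this section are analytic. No experiments were run.

### A. The earlier scheme has order at most one half

Take one robot with $\mathbf X=\mathbf S=[-1,2]$, goal $[-1,0]$ and $F=[-1,1]$. The minimum time from $x\ge0$ is $x$. Apply the scheme of [1] on $h\mathbb Z$, where $1/h$ is an integer, with any time step $\epsilon\in(2h,1)$.

That scheme assigns time zero to nodes within $\epsilon+h$ of the goal. One such node lies in $(\epsilon,\epsilon+h]$, and the error there exceeds $\epsilon$.

From any other node, the scheme allows a move to any node within $\epsilon+2h$, at cost $(\lceil\epsilon/h\rceil-2)h\le\epsilon-h$. Starting at $1$, it reaches a node of value zero in at most $\lceil(1-\epsilon)/\epsilon\rceil\le1/\epsilon$ moves. Its value at $1$ is therefore at most $1-h/\epsilon$. Even its exact fixed point thus has maximum error at least
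$$\max\{\epsilon,h/\epsilon\}\ge\sqrt h.$$

This example satisfies all three assumptions of Section III. For the third, use signed distances and $r_0=1/12$. Take $b=2$ on $(-\infty,-3/4]$ and $b=-2$ on $[-1/4,\infty)$, with linear interpolation in between.

### B. Computational complexity

We charge unit cost for arithmetic, table access, evaluating the problem data and generating one velocity of a net. Algorithm 1 computes at most $2^N(N+1)(K+1)^N$ tables, each with $O(h^{-D})$ entries. An entry needs at most $2^{\bar d}$ lookups per action. There are $O(\epsilon^{-\bar d})$ actions on the fixed lattice and $O(1)$ on moving lattices. This gives the operation counts in Theorem IV.1.

The factor $\epsilon^{-N}$ pays for all vectors of arrival times, where [1] stores a Pareto set at each node. For robots of a common dimension $d$, the node exponent $4d/3$ per robot is below the graph exponent $2d-1$ whenever $d\ge2$. For $d\ge4$ we also have $4d/3+1<2d-1$. On the teams of Theorem IV.2, our whole computation then takes asymptotically fewer operations than an accurate graph has nodes.

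## VII. Proofs

### A. Accuracy of the models

*Proof of Lemma V.1.* An entry or a transition changes the position by at most $M\epsilon+\sqrt d\,h\le\mu\epsilon$. Hence every law is supported on the required level. By (2), we may take $\rho=(K+1)dh^2/4\le dT\epsilon^2/2$. The nodes lie in a ball of radius $R_0+(T+1)\mu$, which gives their number.

For (M3), take $y^n=y(n\epsilon)$. During step $n$, the derivative $\dot y$ lies in the closed convex set
$$F(z)+l(\|z-y^n\|+M\epsilon)\mathcal B.$$
So does its average $(y^{n+1}-y^n)/\epsilon$. Some velocity of the net is therefore within $l\|z-y^n\|+\bar l\epsilon$ of this average, which gives (M3). ∎

*Proof of Lemma V.2.*

*Nodes.* Each entry or transition changes the position by at most $\mu\epsilon$. When $q$ does not divide $k-1$, the anchor is kept and $j_{k-1}=j_k+1$. When an anchor is chosen anew, the support lies within $\sqrt d\,\theta/2+\mu\epsilon$ of it. Thus (3) is preserved. Since $q\epsilon=\theta$, every node satisfies
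$$\|z-\chi\|\le(\sqrt d+\mu)\theta.\tag{6}$$
There are $O(\theta^{-d})$ relevant anchors. Each has $O((\theta/h)^d)$ nodes, because distinct points of its lattice are at least $h/\Lambda$ apart.

*Variance.* Suppose that $q$ does not divide $k-1$. Since $\epsilon=qh$ and $u$ is integral,
$$z+\epsilon f(\chi,u)=z+\epsilon a(\chi)+hH(\chi)\binom{qu}{0}\in\mathcal L(\chi,k-1).$$
By (6), the point $z+\epsilon f(z,u)$ is within $l(\sqrt d+\mu)\epsilon\theta$ of this lattice point. So (2) bounds the variance by
$$\Lambda^3\sqrt d\,l(\sqrt d+\mu)\,h\epsilon\theta=O(q^{-9}).$$
There are at most $K=Tq^3$ such steps. The entry and the other $Tq^2$ steps each have variance at most $\Lambda^2dh^2/4=O(q^{-8})$. The total is $O(Tq^{-6})=O(T\epsilon^2)$.

*Property (M3).* Write $\dot y=f(y,u)$. The control $u$ is measurable because $B(y)$ is injective. Let $u^1,\dots,u^{n_U}$ be the vertices of $U$. A fixed triangulation gives measurable convex weights with $u(s)=\sum_jp_j(s)u^j$.

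We construct a control $\hat u$ that equals one vertex on each time step. Define the deficits
$$e_j(s)=\int_0^s\big(p_j-1_{\{\hat u=u^j\}}\big).$$
They sum to zero. On step $n$, choose the vertex that maximizes $e_j(n\epsilon)+\int_{n\epsilon}^{(n+1)\epsilon}p_j$. This maximum is nonnegative, so the chosen deficit ends the step at $-\epsilon$ or above. The other deficits do not decrease. By induction, all deficits lie in $[-\epsilon,(n_U-1)\epsilon]$ at multiples of $\epsilon$. Hence $I(s)=\int_0^s(\hat u-u)$ satisfies $\|I(s)\|\le C_U\epsilon$ for all $s$, where $C_U=(n_U+1)\sum_j\|u^j\|$.

Let $\hat y$ be the solution with control $\hat u$ and $\hat y(0)=y(0)$. Integration by parts gives
$$\hat y(s)-y(s)=\int_0^s\big[f(\hat y,\hat u)-f(y,\hat u)\big]+B(y(s))I(s)-\int_0^s(B\circ y)'\,I.$$
By Gronwall's inequality,
$$\|\hat y(s)-y(s)\|\le\eta:=C_U\big(\sup\|B\|+\operatorname{Lip}(B)MT\big)e^{lT}\epsilon.$$
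Take $y^n=\hat y(n\epsilon)$. At any node $z$, use the vertex chosen on step $n$. Throughout that step, $\|f(z,\hat u)-f(\hat y(s),\hat u)\|\le l(\|z-y^n\|+M\epsilon)$. Integrating proves (M3). ∎

### B. Comparison with true motions

*Proof of Lemma V.3.* The first claim follows from $(s+t)^2\le(1+\epsilon)s^2+(1+1/\epsilon)t^2$. Since $\lambda$ has mean $y$,
$$\sum_{z'}\lambda(z')\|z'-\hat x\|^2\le\|y-\hat x\|^2+\rho'.$$
The second claim now follows from $(1+\epsilon)(1+l\epsilon)^2\le\beta$. ∎

The next two proofs use $c/A\le c_n\le c$ for $n\le K$, together with
$$t-\frac cA t^2\le\frac A{4c}\quad(t\in\mathbb R),\qquad c\Gamma+\frac A{4c}=\sqrt{A\Gamma}.\tag{7}$$

*Proof of Lemma V.4.* At any stage of Algorithm 2, let $n_j$ be the number of updates made to $z_j$. During one time step, the *current table* passes through
$$w^{k'},\ w_1^{k'},\ \dots,\ w_{N+1}^{k'}=w^{(k')^-}.$$
Let $Q$ be the value of the current table at $z$ plus $\sum_jc_{n_j}\|z_j-x_j(n_j\epsilon)\|^2$.

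A minimum is at most an average. So initially $Q$ is at most $\widehat W_J(x,k)$ plus $c$ times the sum of the entry variances. Passing from $w^{k'}$ to $w_1^{k'}$ does not increase $Q$.

Consider the update of robot $i$ at time $n\epsilon$, and put $e=\|z_i-x_i(n\epsilon)\|$. Since $\|v-v'\|\le le$, we have $\|z_i+\epsilon v-\hat x\|\le(1+l\epsilon)e$. The robot's velocity stays within $lM\epsilon$ of $v'$, so $\|x_i((n+1)\epsilon)-\hat x\|\le\bar l\epsilon^2$. Lemma V.3 therefore applies, with $\rho'$ the variance bound of this step. The chosen $z'$ minimizes $w^{k'}_{i+1}+c_{n+1}\psi$, and comparison with the average under $\lambda$ gives
$$w^{k'}_{i+1}(z_{-i},z')+c_{n+1}\|z'-x_i((n+1)\epsilon)\|^2\le w_i^{k'}(z)+c_n(e^2+\rho'+\bar l^2\epsilon^3).$$
So $Q$ grows by at most $c(\rho'+\bar l^2\epsilon^3)$.

Summing over all updates shows that $Q\le\widehat W_J(x,k)+c\Gamma$ at every stage. At each time $n\epsilon$, before the updates, (7) then yields
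$$w^{k'}(z)+\|z-x(n\epsilon)\|\le\widehat W_J(x,k)+\sqrt{A\Gamma}.$$
The left side is at least $g(x(n\epsilon))$. When $k'=0$, it is also at least $\varphi_i(x_i(\epsilon k_i))$ for each $i\in J$. Between sampling times, $g$ changes by at most $\sqrt NM\epsilon$. The claim follows from (4). ∎

*Proof of Lemma V.5.* Let $y(\cdot)$ be the motion and $k=\lfloor\tau/\epsilon\rfloor$. Take points $y_i^n$ from (M3), and put $y_i^n=y_i^{k_i}$ for $n>k_i$. Then $y_i^n$ is within $\eta+M\epsilon$ of $y_i(n\epsilon)$ for all $n$, and $y_i^{k_i}$ is within the same distance of $y_i(\tau_i)$. With $\nu'=\nu_J+\sqrt N(\eta+M\epsilon)$, it follows that
$$g(y^n)\le\nu'\quad\text{for all }n,\qquad\varphi_i(y_i^{k_i})\le\nu'\quad\text{for }i\in J.\tag{8}$$

We construct nodes in the same order as in the previous proof. Now let $Q$ be the current table at $z$ *minus* $\sum_jc_{n_j}\|z_j-y_j^{n_j}\|^2$. Choose the initial node in the support of the entry law to maximize $Q$. Then $Q$ is at least $\widehat W_J(x,k)$ minus $c$ times the sum of the entry variances.

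At the start of step $n$, stop if $k'=0$ or $w^{k'}(z)=g(z)$. Otherwise $w^{k'}(z)=w_1^{k'}(z)$, and we update each robot $i$ with $k_i'>0$ in turn.

Use the action $(v,\lambda)$ given by (M3). Lemma V.3 applies with $e=\|z_i-y_i^n\|$, $x'=y_i^{n+1}$ and a suitable $\hat x$ on the segment from $z_i+\epsilon v$ to $x'$. By (5), the average of $w^{k'}_{i+1}$ under $\lambda$ is at least $w_i^{k'}(z)$. Some successor $z'$ therefore satisfies
$$w^{k'}_{i+1}(z_{-i},z')-c_{n+1}\|z'-y_i^{n+1}\|^2\ge w_i^{k'}(z)-c_n(e^2+\rho'+\bar l^2\epsilon^3).$$
We choose this successor, so that $Q$ falls by at most $c(\rho'+\bar l^2\epsilon^3)$.

When the construction stops, $Q\ge\widehat W_J(x,k)-c\Gamma$. In both stopping cases, (8) gives $w^{k'}(z)\le\nu'+\|z-y^n\|$. By (7), $Q\le\nu'+A/(4c)$. Hence $\widehat W_J(x,k)\le\nu'+\sqrt{A\Gamma}=\nu_J+\Delta$. ∎

### C. From margins to arrival times

*Proof of Lemma V.6.* Take a $\tau$-motion $x(\cdot)$ with $\tau\preceq t$ and $\nu_{\mathcal V}\le r$. Put $y(s)=x(s)+rb(x(s))$, so that $g(y(s))\le-r$. After time $\tau_i$, the component $y_i$ is constant and $\varphi_i(y_i)\le-r$. Before that time, almost everywhere,
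$$\dot y_i\in F_i(y_i)+C'r\mathcal B\subseteq(1+C'r/\underline M)F_i(y_i),$$
where $C'=l\sup\|b\|+\operatorname{Lip}(b)\sqrt NM$. The last inclusion uses convexity and $\underline M\mathcal B\subseteq F_i$.

Slowing $y$ by the factor $1+C'r/\underline M$ thus gives a motion of (1). Precede it by the segment from $x$ to $x+rb(x)$, traversed in time $r\sup\|b\|/\underline M$. This segment obeys (1), and $g\le-r$ along it by the hypothesis on $g(x)$. ∎

### D. Proof of Theorem IV.1

The bound on $\Delta$ follows from (4) and Lemmas V.1 and V.2. Parts (i) and (ii) follow from Lemmas V.4 and V.5, since $\epsilon\lfloor\tau/\epsilon\rfloor\preceq\tau$. For (iii), note that $\epsilon=h^{2/3}$ on the fixed lattice and $\epsilon=h^{3/4}$ on moving lattices, and use the count in Section VI-B. It remains to prove (iv).

*Lower limit.* The point $\mathbf 1$ belongs to every $\widehat E^p(x)$. Let $\tau$ be feasible at $x$ with $J=\{i:\tau_i<\infty\}\ne\emptyset$. For large $p$, we have $T_p\ge\max_{i\in J}\tau_i$. Parking the remaining robots at time $T_p$ keeps $\nu_J\le0$. Lemma V.5 then gives $\Psi(\tau)\in\widehat E^p(x)$. Hence the lower limit contains $E_{v^*}(x)$.

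*Upper limit.* Suppose that, along a subsequence, $x^p\to x$, $e^p\in\widehat E^p(x^p)$ and $e^p\to e$. We may assume $e\ne\mathbf 1$. Pass to a further subsequence on which the pairs $(k^p,J)$ generating $e^p$ have the same $J$, and $\epsilon_pk^p\to\tau\in[0,\infty]^N$. Then $\tau_i=\infty$ for $i\notin J$, and $e\succeq\Psi(\tau)$.

Lemma V.4 gives $\epsilon_pk^p$-motions from $x^p$ with $\nu_J\le2\Delta_p\to0$. They are uniformly Lipschitz, so a subsequence converges locally uniformly. For a continuous map with compact convex values, uniform limits of solutions of the inclusion are solutions [22]. The limit is therefore a $\tau$-motion from $x$. By continuity, it stays in $\mathbf S$ and satisfies $x_i(\tau_i)\in X_i^G$ whenever $\tau_i<\infty$. Thus $\tau$ is feasible and $e\in E_{v^*}(x)$. ∎

*Proof of Corollary IV.1.* For small $\epsilon$, Lemma V.6 applies with $r=2\Delta=O(\epsilon)$. It moves each $t\in P_0(x)\cap[0,T-1]^N$ by $O(\epsilon)$ into $P_{-2\Delta}(x)\cap[0,T]^N$. By (ii), this set lies in $\widehat P_{-\Delta}(x)$.

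Each generator $\epsilon k$ of $\widehat P_\Delta(x)$ lies in $P_{2\Delta}(x)\cap[0,T]^N$. The lemma moves it by $O(\epsilon)$ into $P_0(x)$. Both inclusions follow because the target sets are upward closed. ∎

## VIII. Conclusion

On a fixed horizon, Pareto fronts of multi-robot arrival times can be enclosed with margin error $O(h^{2/3})$ for convex Lipschitz dynamics, and $O(h^{3/4})$ under Assumption III.2. The inner enclosure comes with safe policies. For robots of dimension at least two, graph abstractions need polynomially more nodes than the moving lattices in the worst case.

The computation remains centralized and exponential in $N$. We do not know whether order $3/4$ is optimal, or whether it can be reached for all convex velocity sets.

## References

[1] G. Zhao and M. Zhu, "Pareto optimal multirobot motion planning," *IEEE Trans. Automat. Control*, vol. 66, pp. 3984–3999, 2021. Numbering follows arXiv:1802.09099.

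[2] P. Cardaliaguet, M. Quincampoix and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*, Birkhäuser, 1999.

[3] A. Guigue, "Approximation of the Pareto optimal set for multiobjective optimal control problems using viability kernels," *ESAIM: COCV*, vol. 20, 2014.

[4] D. Dayan, K. Solovey, M. Pavone and D. Halperin, "Near-optimal multi-robot motion planning with finite sampling," arXiv:2011.08944.

[5] Y. Razzaq, A. Theurkauf, N. Ahmed and M. Lahijanian, "Multi-objective kinodynamic motion planning with asymptotic Pareto optimality," arXiv:2607.15508.

[6] O. Bokanowski, N. Forcadel and H. Zidani, "Reachability and minimal times for state constrained nonlinear problems without any controllability assumption," *SIAM J. Control Optim.*, vol. 48, 2010.

[7] A. Kumar and A. Vladimirsky, "An efficient method for multiobjective optimal control and optimal control subject to integral constraints," *J. Comput. Math.*, vol. 28, 2010.

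[8] A. Désilles and H. Zidani, "Pareto front characterization for multiobjective optimal control problems using Hamilton–Jacobi approach," *SIAM J. Control Optim.*, vol. 57, 2019.

[9] M. G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton–Jacobi equations," *Math. Comp.*, vol. 43, 1984.

[10] R. González and M. Tidball, "On the rates of convergence of fully discrete solutions of Hamilton–Jacobi equations," INRIA research report, 1991.

[11] M. Akian and S. Liu, "Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem," arXiv:2407.06969.

[12] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970.

[13] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer, 2001.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

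[15] S. Sager, H. G. Bock and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[16] B. Donald, P. Xavier, J. Canny and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[17] Y. Achdou and I. Capuzzo-Dolcetta, "Approximation of solutions of Hamilton–Jacobi equations on the Heisenberg group," *ESAIM: M2AN*, vol. 42, 2008.

[18] J. Gianatti and F. J. Silva, "Approximation of deterministic mean field games with control-affine dynamics," arXiv:2212.09854.

[19] G.-H. Cottet and P. Koumoutsakos, *Vortex Methods: Theory and Practice*, Cambridge, 2000.

[20] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149.

[21] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[22] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

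## IX. Appendix

This appendix proves Theorem IV.2. Symbols introduced here are local to it. Put $D=Nd$ and $m=N(d-1)$, and fix an integer $L\ge1$ with $(D+m)/(L+1)<\gamma$. Constants may depend on $N$, $d$ and $L$.

We first relabel the nodes so that walks follow solutions with an error of small total variation. We then show that a small set of labels is sparse at some scale, and that a random trajectory cannot be followed through such sets.

### A. The team

Fix a 1-Lipschitz curve $\bar a:\mathbb R\to[-1,1]^{d-1}$, of period $\Pi\ge1$, that visits every vertex of the cube. Let $b$ be the largest even integer with $8\Pi b^{L+1}\delta\le1$, and put
$$\ell=b^{-L},\qquad\alpha=\ell/(8\Pi).$$
Then $\delta\le\alpha/b$, and $b$ is of order $\delta^{-1/(L+1)}$. Robot $i$ has state $(\xi_i,\zeta_i)\in\mathbb R\times\mathbb R^{d-1}$ and dynamics
$$\dot\xi_i\in[-1,1],\qquad\dot\zeta_i=\alpha\,\bar a(\xi_i/\alpha).$$
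The assumptions on the dynamics hold uniformly in $\delta$. For the team we write $\dot\zeta=\mathbf a(\xi)\in\mathbb R^m$. Each coordinate of $\mathbf a$ is 1-Lipschitz.

In time $\ell$, a robot can change $\zeta_i$ by any vector of sup-norm at most $\alpha\ell/2$ and return $\xi_i$ to its initial value. Indeed, a round trip over one period takes time $2\Pi\alpha=\ell/4$ and changes $\zeta_i$ by at most $\alpha\ell/4$. Waiting at the vertices for a total time $3\ell/4$ adds any vector of sup-norm at most $3\alpha\ell/4$. A solution made of $b^L$ such blocks stays within sup-distance $\Pi\alpha$ of its start.

### B. Relabeling the nodes

Consider an abstraction of accuracy $\delta$ and width $w$. For a walk $\omega$ with position $(\xi_\omega(s),\zeta_\omega(s))$, put
$$I_\omega(s)=\zeta_\omega(0)+\int_0^s\mathbf a(\xi_\omega).$$
Comparison with a solution within $\delta$ of $\omega$ gives $\|I_\omega(s)-\zeta_\omega(s)\|_\infty\le3\delta$. Discard nodes that lie on no walk. Define the *label* $Y(z,s)$ as the coordinatewise maximum of $I_\omega(s)$ over walks with $\omega(s)=z$.

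**Lemma IX.1.** *Suppose that $\omega$ is within $\delta$ of a solution $(\xi,\zeta)$. For each coordinate of $Y(\omega(s),s)-\zeta(s)$, the initial absolute value plus the total variation on $[0,1]$ is at most $8\delta$.*

*Proof.* Each coordinate of $Y(\omega(s),s)-I_\omega(s)$ starts at zero and lies in $[0,6\delta]$. It is also nondecreasing. To see this, follow a walk that attains the maximum at time $s$, and continue along $\omega$. For $s'>s$, this spliced walk gives
$$Y(\omega(s'),s')\ge Y(\omega(s),s)+I_\omega(s')-I_\omega(s)$$
in that coordinate. Finally, each coordinate of $I_\omega-\zeta$ has initial value and derivative bounded in absolute value by $\delta$. ∎

Choose at least $c\alpha^{-D}$ points of $\mathbf X$ whose closed sup-norm neighborhoods of radius $(\Pi+1)\alpha$ are disjoint. Count the nodes in each neighborhood in the layers in force at the times $n\ell$, $0\le n<b^L$. For some point $(\xi^0,\zeta^0)$, the average count is at most $w\alpha^D/c$.

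Let $\mathcal A_n$ be the set of labels, at time $n\ell$, of the nodes in that neighborhood. From now on, measure $\zeta$ and the labels from $\zeta^0$ in units of $\alpha\ell/(2L)$. By Markov's inequality,
$$|\mathcal A_n|\le2w\alpha^D/c\quad\text{for at least half of the indices }n.\tag{9}$$

Call a sequence $y_0=0,y_1,\dots,y_{b^L}$ in $\mathbb R^m$ *admissible* if its increments have sup-norm at most $L$. By Section IX-A, it is realized as $\zeta(n\ell)$ by a solution from $(\xi^0,\zeta^0)$. A walk within $\delta$ of this solution stays in the chosen neighborhood. Lemma IX.1 and $\delta\le\alpha/b$ thus give vectors $e_n$, $0\le n<b^L$, with
$$y_n+e_n\in\mathcal A_n,\qquad\|e_0\|_1+\sum_n\|e_{n+1}-e_n\|_1\le16mL\,b^{L-1}.\tag{10}$$

### C. Small sets are sparse at some scale

Put $p=\kappa b^m$, where the constant $\kappa>0$ is chosen below. Suppose, for a contradiction, that
$$2w\alpha^D/c\le p^L.\tag{11}$$
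Partition $\mathbb R^m$ into nested half-open cubes of sides $b^{-1},1,\dots,b^{L-1}$. Call a cube *heavy* for $n$ if it meets $\mathcal A_n$ and contains at least a fraction $1/p$ of the points of $\mathcal A_n$ in its parent. Each parent has at most $p$ heavy children. For $0\le j<L$, let $H_{n,j}$ be the union of the heavy cubes of side $b^{j-1}$.

If $|\mathcal A_n|\le p^L$, then $\mathcal A_n\subseteq\bigcup_jH_{n,j}$. Otherwise the smallest cube around an uncovered point would contain fewer than $p^{-L}|\mathcal A_n|\le1$ points, which is impossible.

Fix an admissible sequence. By (9)–(11), there is a scale $j$ such that $y_n+e_n\in H_{n,j}$ for at least a fraction $1/(2L)$ of the indices. The same then holds within some residue class
$$n_r=n_0+2rb^j,\qquad0\le n_0<2b^j,\qquad0\le r<R:=b^{L-j}/2.$$
Let $G$ be the set of those $r$, so that $|G|\ge R/(2L)$. Round $e_{n_r}/b^{j-1}$ to a nearest point $E_r\in\mathbb Z^m$. By (10),
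$$\|E_0\|_1+\sum_r\|E_{r+1}-E_r\|_1\le(32L+1)mR,\tag{12}$$
and by construction
$$y_{n_r}+b^{j-1}E_r\in H_{n_r,j}+b^{j-1}[-\tfrac12,\tfrac12]^m\qquad(r\in G).\tag{13}$$

The number of vectors in $\mathbb Z^n$ with $1$-norm at most an integer $t$ is at most $2^n\binom{n+t}{n}\le2^{2n+t}$. So, for given $j$ and $n_0$, there are at most $C_1^R$ pairs $(G,E)$ satisfying (12). The constant $C_1$ depends only on $m$ and $L$.

### D. A random trajectory

Let the vectors $V_{j,t}$ be independent and uniform on $[-1,1]^m$. Define an admissible sequence by
$$y_{n+1}-y_n=\sum_{j=0}^{L-1}V_{j,\lfloor n/b^j\rfloor}.$$

Fix $(j,n_0,G,E)$. For $r\ge1$, the interval $[n_{r-1},n_r)$ contains a full block $[tb^j,(t+1)b^j)$. Select the variable $V_{j,t}$ of one such block, and condition on all unselected variables. The first $r-1$ selected variables then determine $y_{n_0},\dots,y_{n_{r-1}}$. Given them, $y_{n_r}$ is uniform on a cube of side $2b^j$.

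Translate this cube by $b^{j-1}E_r$ and enlarge it by $b^{j-1}/2$ on each side. It meets at most $4^m$ cubes of side $b^j$, and hence at most $4^mp$ of the cubes forming $H_{n_r,j}$. The conditional probability of the event in (13) for this $r$ is therefore at most
$$\frac{4^mp\,(2b^{j-1})^m}{(2b^j)^m}=4^m\kappa.$$

Choose $\kappa$ so that $4^m\kappa<1$ and $C_1(4^m\kappa)^{1/(2L)}\le1/2$. Then (13) holds for all $r\in G$ with probability at most $(4^m\kappa)^{R/(2L)-1}$. Since $R\ge b/2$, a union bound over $(j,n_0,G,E)$ gives total probability at most
$$\frac{2Lb^L\,2^{-b/2}}{4^m\kappa}.$$
This is less than one for small $\delta$. But Section IX-C shows that every admissible sequence satisfies (12) and (13) for some such choice. So (11) is false, and
$$w\ge c'\alpha^{-D}b^{mL}\ge c''\delta^{-(D+m)L/(L+1)}.$$
Since $D+m=(2d-1)N$ and $(D+m)/(L+1)<\gamma$, Theorem IV.2 follows. ∎
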